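# The limits of normal inference in dynamic panels without martingale difference errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Zhu (2024) establish the asymptotic normality of least squares estimators in dynamic panels when $N/T$ has a finite limit and the errors are martingale differences. We ask how far the martingale assumption can be weakened. Consider the stationary panel AR(1) model with independent individuals and $N,T\to\infty$. Let the errors be $\beta$-mixing, with no rate imposed, and let any $k$ of them be independent $N(0,1)$ variables. For $4\le k\le7$, we prove that an estimator which is locally uniformly asymptotically normal at the rate $(NT)^{-1/2}$ exists if and only if $N/T\to\infty$. For $k\ge8$, one exists without any restriction on $N/T$. The same threshold governs the central limit theorem for linear-quadratic forms. We also construct a single error law with $k=7$ under which, at a zero autoregressive coefficient, the analytical and jackknife bias-corrected least squares estimators have an explicit non-normal limit whenever $N/T\to\rho\in(0,\infty)$.

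**Keywords:** Dynamic panel; Impossibility theorem; Linear-quadratic form; Martingale difference; Tuplewise independence.

## 1 Introduction

Inference in dynamic panels usually rests on a normal approximation. The simplest model of this kind is
$$y_{it}=\mu_i+\phi y_{i,t-1}+u_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1.1}$$
where $\mu_i$ is a fixed effect and $u_{it}$ is the error. The least squares (LS) estimator of $\phi$ has a bias of order $1/T$ (Nickell, 1981). When $N/T$ has a finite limit, a centred normal limit is restored by the analytical correction of Hahn and Kuersteiner (2002) or the jackknife of Dhaene and Jochmans (2015).

Su and Zhu (2024) extend this theory to panel ARMA–GARCH models through a central limit theorem (CLT) for linear-quadratic forms. Their Condition 2 asks for uncorrelated errors with restricted third and fourth mixed moments. Their Condition 3 adds the martingale difference property, which takes the place of the higher-order cumulant conditions of Hahn and Kuersteiner (2002). According to their Remark 1, the LS theory needs nothing else from the errors. Since the number of independent individuals diverges, one may hope that the martingale property can be dropped too, if necessary by changing the estimator.

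Two strands of literature bear on this question. The first allows arbitrary dependence within individuals. Hansen and Lee (2019) obtain a CLT for summands with $r$ uniformly integrable moments when $T=O(N^{1-2/r})$, which excludes the case of comparable $N$ and $T$. The second constructs single stationary sequences for which the CLT fails despite orthogonality and mixing (Herrndorf, 1983), pairwise independence (Janson, 1988; Bradley, 1989), or $k$-wise independence (Bradley and Pruss, 2009). Those examples concern one partial sum. They do not decide whether pooling many independent copies, or using another statistic, recovers normality.

This paper makes three contributions.

First, we prove a lower bound for all estimators. Suppose the errors are known to be stationary and $\beta$-mixing, and any seven of them are known to be independent $N(0,1)$ variables. Unless $N/T\to\infty$, no estimator of $\phi$ is locally uniformly asymptotically normal at the rate $(NT)^{-1/2}$, at any $\phi_0\in(-1,1)$. This holds even if the fixed effects are known. We are not aware of an earlier result of this kind. The impossibility theorems of Hirano and Porter (2012) rely on a non-differentiable parameter, and those of Hounyo and Lin (2026) on common effects across individuals. Neither feature is present here. The last step of our proof adapts Bickel's analytic-continuation proof of the convolution theorem (see Bickel et al., 1993).

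Second, we show that the bound is sharp in both $N/T$ and the order of independence. Four-wise independence suffices when $N/T\to\infty$, and eight-wise independence suffices whenever $N\to\infty$. We prove this for an estimator of Han and Phillips (2010), and for general linear-quadratic forms in variables with bounded eighth moments.

Third, we show that the bias-corrected LS estimators can fail under one fixed error law, and we compute their limit at $\phi=0$. It has a Poisson component. Related intermediate limits are known under long memory (Gaigalas and Kaj, 2003; Leipus et al., 2019). In our example, both the errors and their lag-one products are exactly uncorrelated over time.

Section 2 presents the model and the estimators. Section 3 treats linear-quadratic forms. Section 4 gives the results for estimators, and Section 5 concludes. All proofs are in the appendices.

Throughout, $N$ and $T$ depend on an index $n\to\infty$. We write $\|\cdot\|_p$ for the $L_p$-norm, $\mathrm i=\sqrt{-1}$, and $C$ for a constant that may change between occurrences. A sequence is $k$-wise independent if any $k$ of its terms are independent.

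## 2 The model and its estimators

### 2.1 The error classes

Let $\mathcal U_k$ be the set of laws of strictly stationary, $\beta$-mixing sequences $\{u_t\}_{t\in\mathbb Z}$ that are $k$-wise independent with $N(0,1)$ marginals. These classes decrease in $k$. Every law in $\mathcal U_4$ is ergodic and satisfies Condition 2 of Su and Zhu (2024), because the four mixed moments appearing there all vanish.

**Assumption 2.1.** The sequences $\{u_{it}\}_{t\in\mathbb Z}$ are independent across $i$ with a common law $P$. We observe $y_{i0},\dots,y_{iT}$ from the stationary solution of (1.1), where $|\phi|<1$. Both $N$ and $T$ diverge.

**Definition 2.1.** An estimator $\check\phi$ is *uniformly normal at $\phi_0$ over a class $\mathcal U$* if there are non-random numbers $0<s_n(\phi,P)\le\bar s<\infty$ such that
$$\frac{\sqrt{NT}(\check\phi-\phi_n)}{s_n(\phi_n,P_n)}\xrightarrow{d}N(0,1)$$
under every sequence $(\phi_n,P_n)$ with $P_n\in\mathcal U$ and $\phi_n=\phi_0+O((NT)^{-1/2})$.

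This property underlies the uniform validity of the usual interval built from a consistent standard error. The variance may depend on the error law, and no efficiency is required.

### 2.2 The estimators

Let $\hat\phi$ be the LS estimator in (1.1). Its analytical and jackknife corrections are
$$\hat\phi_A=\hat\phi+\frac{1+\hat\phi}{T},\qquad \hat\phi_J=2\hat\phi-\frac{\hat\phi_1+\hat\phi_2}{2},$$
where $\hat\phi_1$ and $\hat\phi_2$ use the two halves of the time span. With $\Delta y_{it}=y_{it}-y_{i,t-1}$, the estimator of Han and Phillips (2010) is
$$\tilde\phi=\frac{\sum_{i}\sum_{t=2}^T\Delta y_{i,t-1}(2\Delta y_{it}+\Delta y_{i,t-1})}{\sum_{i}\sum_{t=2}^T(\Delta y_{i,t-1})^2}.$$
None of these estimators depends on the fixed effects.

## 3 The linear-quadratic form

Consider
$$\mathcal{LQ}=V'MV+b'V,$$
where $V$ stacks the vectors $v_i=(v_{i1},\dots,v_{iT})'$, and $M$ and $b$ are non-random. Denote its mean and variance by $\mu_{\mathcal{LQ}}$ and $\sigma^2_{\mathcal{LQ}}$.

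**Condition 1.** The absolute row and column sums of $M$ and the entries of $b$ are uniformly bounded. Moreover, $\liminf\sigma^2_{\mathcal{LQ}}/(NT)>0$.

**Condition 2.** The vectors $v_i$ are independent. Each is four-wise independent with mean zero, and $\mathrm E v_{it}^8$ is uniformly bounded.

**Theorem 3.1.** *Suppose that Conditions 1–2 hold, and that either*

*(a) $N/T\to\infty$; or*

*(b) $N\to\infty$, and each $v_i$ is eight-wise independent or a martingale difference sequence.*

*Then $(\mathcal{LQ}-\mu_{\mathcal{LQ}})/\sigma_{\mathcal{LQ}}\xrightarrow{d}N(0,1)$.*

To show that this is sharp, we build errors from a hidden pattern. A *word* is a finite string of numbers. Take a random word with countably many values and finite mean length, whose possible lengths have greatest common divisor one. Its *stationary concatenation* lays independent copies end to end, with the copy covering time zero length-biased and uniformly placed. The current word and the position within it form a stationary, irreducible, aperiodic Markov chain on a countable space. Such a chain is $\beta$-mixing (Bradley, 2005, Theorem 3.2).

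Draw a fair sign $\epsilon$ and, independently, an integer $\ell\ge2$ with probability
$$p_\ell=\frac{4}{\ell^3-\ell}.$$
These probabilities sum to one, and $\mathrm E\ell=3$. Form the word of length $2\ell+1$ whose entry in position $2j$ is $\epsilon\,\mathrm{sgn}(\ell+1-2j)$ for $j=1,\dots,\ell$, and whose other entries are zero. Let $\{d_t\}$ be its stationary concatenation.

If $d_t=0$, let $\zeta_t$ be a fresh fair sign. Otherwise $d_{t-1}=0$, and we set $\zeta_t=d_t\zeta_{t-1}$. Finally, put $u_t=R_t\zeta_t$, where the $R_t$ are independent copies of $|N(0,1)|$, independent of everything else. Call the law of $\{u_t\}$ $P^*$.

Let $\eta=16\log 2/(7\pi^2)\approx0.16$, and let $\Pi$ be the measure on $(0,1]$ with
$$\Pi((z,1])=\frac{8}{7z(1+z)},\qquad 0<z<1.$$
Set $\mathcal D_0=N(0,1-\eta)$. For $\rho>0$, let $\mathcal D_\rho$ have characteristic function
$$\exp\Big\{-\frac{(1-\eta)\theta^2}{2}+\rho\int\Big(\cos\frac{\theta z}{\pi\sqrt\rho}-1\Big)\Pi(dz)\Big\}.\tag{3.1}$$
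This law has variance one and a positive fourth cumulant, so it is not normal.

**Theorem 3.2.** *The law $P^*$ belongs to $\mathcal U_7$. If the sequences $\{u_{it}\}$ are independent with law $P^*$, then $Q_{NT}=\sum_{i=1}^N\sum_{t=1}^Tu_{i,t-1}u_{it}$ has mean zero and variance $NT$. If $N,T\to\infty$ and $N/T\to\rho\in[0,\infty)$, then*
$$Q_{NT}/\sqrt{NT}\xrightarrow{d}\mathcal D_\rho .$$

Since $\mathcal D_\rho\ne N(0,1)$ for every finite $\rho$, the growth condition in Theorem 3.1(a) is necessary, and "eight" in (b) cannot be replaced by "seven". The example meets every hypothesis of Theorem 3.2 of Su and Zhu (2024) except the martingale property.

**Remark 1.** That theorem is also stated for fixed $N$, where it needs a further assumption. Take $N=1$, $M=0$ and $b_t=1\{t\text{ even}\}$. Let $v_t$ be Gaussian white noise multiplied by a scale that alternates between 1 and 2 with a uniformly random phase. All of their conditions hold, but the limit is an equal mixture of $N(0,2/5)$ and $N(0,8/5)$. We therefore keep $N\to\infty$.

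## 4 The asymptotics of estimators

### 4.1 The bias-corrected LS estimators

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $\phi=0$ and $P=P^*$. If $N/T\to\rho\in[0,\infty)$, then*
$$\sqrt{NT}\,\hat\phi_A\xrightarrow{d}\mathcal D_\rho\quad\text{and}\quad\sqrt{NT}\,\hat\phi_J\xrightarrow{d}\mathcal D_\rho .$$

Both corrections remove the bias, but a few long stretches of the data leave jumps in the limit. It is natural to try trimming or downweighting these stretches. The next theorem shows that no such repair works uniformly.

### 4.2 The lower bound for all estimators

**Theorem 4.2.** *Suppose that Assumption 2.1 holds and $\liminf N/T<\infty$. For every $\phi_0\in(-1,1)$, no estimator is uniformly normal at $\phi_0$ over $\mathcal U_7$. This remains true if all fixed effects are known to be zero.*

The proof cuts time into stretches of length about $\sqrt{NT}$. A rare stretch carries extra serial correlation. The ordinary stretches carry a tiny opposite correlation, chosen so that seven-wise independence is exact. This tiny correlation almost cancels a change in $\phi$ of order $(NT)^{-1/2}$.

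Nearly all information about that change then lies in the rare stretches, and the whole panel contains only $O_p(1)$ of them when $N=O(T)$. We show that information of this Poisson type cannot reduce the variance of an estimator whose limits are all centred normal.

**Remark 2.** The conclusion extends to every class containing $\mathcal U_7$. In particular, no assumption on cumulants of order at most seven that Gaussian white noise satisfies can restore uniform normality. The laws used in the proof vary with $n$, and no uniform mixing rate is claimed for them.

### 4.3 The sharpness of the lower bound

**Theorem 4.3.** *Suppose that Assumption 2.1 holds. At every $\phi_0\in(-1,1)$, the estimator $\tilde\phi$ is uniformly normal, with $s_n^2=2(1+\phi)$, over each of the following classes:*

*(a) $\mathcal U_4$, provided that $N/T\to\infty$;*

*(b) $\mathcal U_8$;*

*(c) the martingale difference laws in $\mathcal U_4$.*

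Theorems 4.2 and 4.3 together determine when a uniformly normal estimator exists.

| Error class | $\liminf N/T<\infty$ | $N/T\to\infty$ |
|---|---|---|
| $\mathcal U_k$, $4\le k\le7$ | none exists | exists |
| $\mathcal U_k$, $k\ge8$ | exists | exists |
| martingale differences in $\mathcal U_4$ | exists | exists |

**Remark 3.** The obstruction concerns the shape of the limit. The proof of Theorem 4.3 shows that $\tilde\phi$ is $\sqrt{NT}$-consistent uniformly over $\mathcal U_4$ for any $N/T$. Theorem 4.2 does not rule out conservative intervals, or procedures whose standard errors remain random in the limit.

## 5 Conclusion

When $N/T$ is bounded, independence across individuals cannot replace the martingale assumption of Su and Zhu (2024). Under seven-wise independent Gaussian errors, their CLT fails, the corrected LS estimators can have non-normal limits, and no other estimator is uniformly normal at the usual rate. Uniform normality returns when $N/T\to\infty$ or when the errors are eight-wise independent. Thus a small ratio $N/T$, which is favourable for the incidental parameter bias, is the case in which assumptions on higher-order temporal dependence are needed.

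## Appendix A. Proofs for Section 3

**Lemma A.1.** *Let $\{v_t\}$ be four-wise independent with mean zero and $\mathrm Ev_t^8\le C$. Let $(a_{st})$ be a symmetric, possibly infinite array whose row sums $w_s=\sum_t|a_{st}|$ satisfy $w_s\le C$ and $\sum_sw_s\le CT$. Put $Q=\sum_{s,t}a_{st}(v_sv_t-\mathrm Ev_sv_t)$. Then*
$$\mathrm EQ^2\le CT\quad\text{and}\quad\mathrm E|Q|^3\le CT^2.$$
*If $\{v_t\}$ is also eight-wise independent or a martingale difference sequence, then $\mathrm EQ^4\le CT^2$.*

*Proof.* The second moment is the same as under independence, so it is at most $C\sum a_{st}^2\le CT$.

Let $D=\sum_sw_s(v_s^2-\mathrm Ev_s^2)$. Four-wise independence gives $\mathrm ED^4\le CT^2$. The inequality $2|v_sv_t|\le v_s^2+v_t^2$ gives $|Q|\le|D|+CT$. Splitting according to whether $|D|\le T$, we obtain
$$\mathrm E|Q|^3\le CT\,\mathrm EQ^2+C\,\mathrm E|D|^3\le CT^2.$$

Like $D$, the diagonal part of $Q$ has fourth moment at most $CT^2$. For martingale differences, the inequalities of Burkholder and Minkowski bound the squared $L_4$-norm of the off-diagonal part by
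$$C\sum_t\Big\|v_t\sum_{s<t}a_{st}v_s\Big\|_4^2\le C\sum_tw_t^2\le CT.$$
This covers independent variables. It therefore covers eight-wise independent ones, for which $\mathrm EQ^4$ is the same. ∎

### Proof of Theorem 3.1

Let $V^*$ be independent of $V$, with independent entries and the same marginals. The corresponding form $\mathcal{LQ}^*$ has the same mean and variance as $\mathcal{LQ}$. Theorem 1 of Kelejian and Prucha (2001) gives the CLT under Condition 1 for independent, centred variables with bounded moments of some order above four. It thus applies to $\mathcal{LQ}^*$.

Replace $v_i$ by $v_i^*$ one individual at a time. At step $i$, the centred part of the form that involves $v_i$ is
$$Y_i=(v_i'M_{ii}v_i-\mathrm Ev_i'M_{ii}v_i)+h_i'v_i,$$
where $M_{ii}$ is the $i$th diagonal block and $h_i$ depends only on the other individuals. Define $Y_i^*$ in the same way with $v_i^*$. Given the other individuals, $Y_i$ and $Y_i^*$ have the same first two moments.

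By Condition 1, the entries of $h_i$ are bounded in $L_4$. Hence $\mathrm E(h_i'v_i)^4\le C\,\mathrm E(h_i'h_i)^2\le CT^2$, and likewise for $v_i^*$.

For a test function with bounded third derivative, Taylor's theorem bounds the total change in its expectation, evaluated at the standardized form, by
$$C(NT)^{-3/2}\sum_i(\mathrm E|Y_i|^3+\mathrm E|Y_i^*|^3).$$
By Lemma A.1, this is $O(\sqrt{T/N})$ in case (a) and $O(N^{-1/2})$ in case (b). ∎

### Proof of Theorem 3.2

*Step 1: the pattern is uncorrelated.* Different words have independent signs, and the mean word length is 7. So $\mathrm Ed_0d_t=0$ for odd $t$, while
$$\mathrm Ed_0d_{2m}=\frac17\sum_\ell p_\ell A_\ell(m),\qquad A_\ell(m)=\sum_jh_jh_{j+m},$$
where $h_j=\mathrm{sgn}(\ell+1-2j)1\{1\le j\le\ell\}$.

The differences $h_j-h_{j-1}$ consist of masses $+1,-1,-1,+1$ at the points $1$, $\lfloor\ell/2\rfloor+1$, $\lceil\ell/2\rceil+1$, $\ell+1$. Their autocorrelation at a lag $m\ge2$ is therefore
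$$2A_\ell(m)-A_\ell(m-1)-A_\ell(m+1)=1\{\ell=m\}-2\cdot1\{\lfloor\ell/2\rfloor=m\}-2\cdot1\{\lceil\ell/2\rceil=m\}.$$
Its average over $\ell$ is $p_m-2p_{2m-1}-4p_{2m}-2p_{2m+1}$, which is zero by direct substitution. Thus $\mathrm Ed_0d_{2m}$ is affine in $m\ge1$. It tends to zero because $|A_\ell(m)|\le\ell\,1\{\ell>m\}$, so it vanishes.

Also, $\Pr(\ell\text{ odd})=3-4\log2$, which gives $\mathrm Ed_0^2=(4\log2)/7$.

*Step 2: seven-wise independence.* Let $A$ be a nonempty set of at most seven times. Given $d$, the product $\prod_{t\in A}\zeta_t$ has mean zero unless $A$ is a union of pairs $\{t-1,t\}$ with $d_t\neq0$. A finite set splits into pairs of consecutive integers in at most one way. So the unconditional mean is either zero or $\mathrm E(d_{t_1}\cdots d_{t_m})$ for $m\le3$ distinct times.

The latter vanishes for odd $m$ by symmetry, and for $m=2$ by Step 1. Hence the signs $\zeta_t$, and therefore the $u_t$, are seven-wise independent. This also gives the mean and variance of $Q_{NT}$.

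The sequence $\{u_t\}$ is a finite-window function of $d$ and independent noise. It is thus stationary and $\beta$-mixing, and $P^*\in\mathcal U_7$.

*Step 3: the Gaussian component.* Write
$$Q_{NT}=\sum_{i,t}X_{it}+\frac2\pi\sum_iH_i,\qquad X_{it}=u_{i,t-1}u_{it}-\frac2\pi d_{it},\qquad H_i=\sum_{t=1}^Td_{it}.$$
Condition on the patterns. The product $\zeta_{t-1}\zeta_t$ equals $d_t$ when $d_t\ne0$, and the remaining products are independent fair signs. Hence the $X_{it}$ are centred and 1-dependent in $t$, with variances $1-4d_{it}^2/\pi^2$ and bounded fourth moments. They are uncorrelated, because one of any two adjacent $d_{it}$ is zero.

By the ergodic theorem, their average variance tends in probability to $1-\eta$. The CLT for 1-dependent arrays (Berk, 1973) shows that $(NT)^{-1/2}\sum X_{it}$ has the conditional limit $N(0,1-\eta)$. This sum is therefore asymptotically independent of the $H_i$.

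*Step 4: the jump component.* Every word sums to zero, so only the words straddling an end of $[1,T]$ contribute to $H=H_1$. Let $F_x(t)=\min(t,2x-t)_+$. A word with $\ell=xT$ that starts at time $-\alpha T$ contributes
$$\pm\frac T2\{F_x(\alpha+1)-F_x(\alpha)\}+O(1).$$
For $0<z<1$, the set $\{\alpha:|F_x(\alpha+1)-F_x(\alpha)|>z\}$ consists of two intervals, each of length
$$m(x,z)=2(x-z)_+-\big(x-\tfrac{1+z}2\big)_+.$$
A word with parameter $\ell$ starts at a given time with probability $p_\ell/7$. By Riemann sums, the expected number of words contributing more than $zT/2$ in absolute value is asymptotic to
$$\frac8{7T}\int_0^\infty \frac{m(x,z)}{x^{3}}\,dx=\frac8{7T}\Big(\frac1z-\frac1{1+z}\Big).$$

For fixed $\varepsilon>0$, two distinct words both contribute more than $\varepsilon T$ with probability $O(T^{-2})$. Indeed, the word covering time 1 has $\ell>\varepsilon T$ with probability $O(T^{-1})$. Independently, each of the next $T$ words does so with probability $O(T^{-2})$. It follows that
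$$T\Pr(2|H|/T>z)\to\Pi((z,1]),\qquad0<z<1.$$

Consider the measures $\Gamma_T(dz)=z^2\,T\Pr(2|H|/T\in dz)$. They are supported on $[0,1+1/T]$. By Step 1, their mass is $4\mathrm EH^2/T=(16\log2)/7$, which equals $\int z^2\Pi(dz)$. So $\Gamma_T$ converges weakly to $z^2\Pi(dz)$, with no mass left at zero.

With $\rho_n=N/T$, we have
$$N\,\mathrm E\Big(\cos\frac{2\theta H}{\pi\sqrt{NT}}-1\Big)=\int\frac{\rho_n}{z^2}\Big(\cos\frac{\theta z}{\pi\sqrt{\rho_n}}-1\Big)\Gamma_T(dz).$$
If $\rho>0$, this tends to the integral term in (3.1). If $\rho=0$, it tends to zero, since the integrand is bounded in absolute value by $\min(\theta^2,2\rho_n/z^2)$. The $H_i$ are independent, identically distributed and symmetric, so the theorem follows from Step 3. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.3

We may set $\mu_i=0$ in both proofs.

### Proof of Theorem 4.1

The denominator of $\hat\phi$ is $NT(1+o_p(1))$. Its numerator is
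$$Q_{NT}-\sum_i\frac1T\Big(\sum_{t=1}^Tu_{i,t-1}\Big)\Big(\sum_{t=1}^Tu_{it}\Big).$$
By four-wise independence, each summand has mean $1-1/T$ and bounded variance. Since $N=O(T)$,
$$\hat\phi=\frac{Q_{NT}}{NT}-\frac1T+o_p((NT)^{-1/2}).$$
The same expansion holds on each half of the time span. Hence both $\sqrt{NT}\hat\phi_A$ and $\sqrt{NT}\hat\phi_J$ equal $Q_{NT}/\sqrt{NT}+o_p(1)$, and Theorem 3.2 applies. ∎

### Proof of Theorem 4.3

The model implies
$$\Delta y_{t-1}\{2\Delta y_t+(1-\phi)\Delta y_{t-1}\}=2u_t\Delta y_{t-1}-(1-\phi)(y_{t-1}^2-y_{t-2}^2).$$
Therefore $\tilde\phi-\phi=\sum_iZ_i\big/\sum_{i,t}(\Delta y_{i,t-1})^2$, where
$$Z_i=2\sum_{t=2}^Tu_{it}\Delta y_{i,t-1}-(1-\phi)(y_{i,T-1}^2-y_{i0}^2).$$

Moments up to order four agree with those under Gaussian white noise. Thus $\mathrm EZ_i=0$ and $\mathrm EZ_i^2=8T/(1+\phi)+O(\sqrt T)$, while the denominator divided by $NT$ is $2/(1+\phi)+o_p(1)$. These statements hold uniformly over $P\in\mathcal U_4$ and $\phi$ near $\phi_0$.

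The moving-average coefficients of $y_{it}$ are absolutely summable, so $Z_i$ is a quadratic form covered by Lemma A.1. The Lyapunov ratio $N\,\mathrm E|Z_1|^3/(NT)^{3/2}$ is $O(\sqrt{T/N})$ in case (a), and $O(N^{-1/2})$ in cases (b) and (c). Lyapunov's CLT completes the proof. ∎

## Appendix C. Proof of Theorem 4.2

Pass to a subsequence on which $N/T$ is bounded, and set $\mu_i=0$. Suppose that $\check\phi$ is uniformly normal at $\phi_0$ over $\mathcal U_7$. We show that, for every integer $K\ge2$,
$$\bar s^2\ge\frac{K}{3C_0^2},\tag{C.1}$$
where $C_0$ depends only on $\phi_0$. This is a contradiction. From now on $K$ is fixed, and $C_K$ denotes constants that may depend on it.

### Step 1: errors generated by a pattern

Put
$$g(x)=K\sin(x/K),\qquad\kappa=\frac{1-|\phi_0|}{2K^2(K+1)}.$$
Split the integers into *blocks* by a stationary renewal process whose gaps are $K$ or $K+1$ with equal probability. Let $d=\{d_t\}$ be an independent stationary sequence with $|d_t|\le1$.

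Given the blocks and $d$, draw the vectors $u_B=(u_t)_{t\in B}$ independently with densities
$$f_B(u_B;d)=D_B\prod_{t\in B}\gamma(u_t),\qquad D_B=1+\kappa\sum_{t\in B}d_tG_t,$$
where $\gamma$ is the $N(0,1)$ density and
$$G_t=g(u_t)\sum_{s\in B,\,s<t}\phi_0^{t-1-s}g(u_s).$$
We have $1/2\le D_B\le3/2$. Since $g$ is odd, $f_B$ is a density with $N(0,1)$ marginals.

Suppose that
$$\mathrm Ed_{t_1}=\mathrm Ed_{t_1}d_{t_2}=\mathrm Ed_{t_1}d_{t_2}d_{t_3}=0\quad\text{for all distinct }t_1,t_2,t_3.\tag{C.2}$$
Then $\{u_t\}$ is seven-wise independent. To see this, take a set $A$ of seven times and integrate out the other coordinates. This removes every term $g(u_s)g(u_t)$ with $\{s,t\}\not\subset A$. So $D_B$ is replaced by 1 unless $B$ contains two points of $A$, which happens for at most three blocks.

Each remaining factor is 1 plus a linear function of the $d_t$ in its own block. By (C.2), the product of these factors has mean 1 over $d$, as claimed.

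### Step 2: a family of patterns

Let $L$ be the smallest even integer with $L\ge\sqrt{NT}$. For real $|a|\le1/20$, put $\delta=a/(L-1)$. Let $\mathcal R=\{\pm\frac14,\pm\frac12\}$, and let $\varsigma^2=5/32$ be the second moment of the uniform law on $\mathcal R$. Draw a word of length $L$ as follows.

- With probability $1-1/L$ it is *ordinary*. Its letters are $\varsigma\xi_t-\delta$, where $\xi$ is a uniformly random arrangement of $L/2$ plus signs and $L/2$ minus signs.
- With probability $1/L$ it is *rare*. All its letters equal one value $r$, drawn from the law $q_{n,a}$ on $\mathcal R$ with moments
$$\mathrm Er=a,\qquad\mathrm Er^2=\varsigma^2-a\delta,\qquad\mathrm Er^3=a\delta^2-3\delta\varsigma^2.\tag{C.3}$$

Together with total mass one, (C.3) is a nonsingular Vandermonde system. Its solution is uniform when $a=0$. Uniformly in $a$, it satisfies
$$4q_{n,a}(r)\to1+a\chi(r),\qquad\chi(\pm\tfrac14)=\pm\tfrac{32}3,\quad\chi(\pm\tfrac12)=\mp\tfrac43.$$
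Since $|\chi|\le11$, $q_{n,a}$ is a probability law for large $n$.

The vector $\xi$ is symmetric, and $\mathrm E\xi_s\xi_t=-1/(L-1)$ for $s\ne t$. In an ordinary word, products of one, two and three distinct letters therefore have means
$$-\delta,\qquad\delta^2-\frac{\varsigma^2}{L-1},\qquad-\delta^3+\frac{3\delta\varsigma^2}{L-1}.$$
Multiplying these by $L-1$ and adding (C.3) gives zero in each case. So (C.2) holds within a word.

Independently append a zero to the word with probability $1/2$, and let $d$ be the stationary concatenation. Given their boundaries, the words are independent, so $d$ satisfies (C.2).

Let $P_{n,a}$ be the law of the errors generated in Step 1. These errors are a finite-window function of two independent $\beta$-mixing chains and independent noise. Hence $P_{n,a}\in\mathcal U_7$. We pair this law with
$$\phi_{n,a}=\phi_0+\kappa\delta,\qquad\text{so that}\qquad\sqrt{NT}(\phi_{n,a}-\phi_0)\to\kappa a.$$

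### Step 3: the likelihood ratio

For individual $i$, let $W_i$ be the union of the blocks meeting $[-T,T]$. Then $|W_i|\le3T$ for large $n$.

We may start the autoregression from zero at the time $t_0$ just before $W_i$. Indeed, the stationary observations $y_0,\dots,y_T$ are obtained from the zero-start ones by adding $h=\phi_{n,a}^{-t_0}y_{t_0}$ to $u_0$. Given the blocks, the pattern and the errors before $W_i$, this shift changes the law of the remaining errors by at most
$$|h|\int|\partial f_B/\partial u_0|\le C_K|h|$$
in total variation, where $B$ contains time zero. Over all individuals, the total variation error is $O(N|\phi_{n,a}|^T)\to0$.

Let $\mathcal Z$ record the blocks in the $W_i$, together with the boundaries, type and value of $\xi$ or $r$ of each word meeting them. Let $\mathbb Q_{n,a}$ be the joint law of $\mathcal Z$ and the zero-start series on all the $W_i$.

From now on, $d$ denotes the pattern computed from $\mathcal Z$ with $\delta=0$. Put $e_t=1$ at the $L$ letters of an ordinary word, and $e_t=0$ elsewhere. The pattern under $a$ is then $d-\delta e$. With $u_t=y_t-\phi_0y_{t-1}$, define
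$$F_B(\delta)=\log f_B\big((u_t-\kappa\delta y_{t-1})_{t\in B};\,d-\delta e\big).$$
The map from $y_B$ to the errors has Jacobian one. So $F_B(\delta)$ is the log conditional density of $y_B$ given $\mathcal Z$ and the earlier blocks.

Let $\nu_n(r)$ count the rare words with value $r$ in $\mathcal Z$. Summing over the blocks of all individuals, we obtain
$$\frac{d\mathbb Q_{n,a}}{d\mathbb Q_{n,0}}=\prod_{r\in\mathcal R}\{4q_{n,a}(r)\}^{\nu_n(r)}\exp\sum_B\{F_B(\delta)-F_B(0)\}.\tag{C.4}$$

At most $N(3T/L+2)$ words are recorded, and each is independently rare with probability $1/L$. Therefore $\nu_n=\sum_r\nu_n(r)$ satisfies
$$\mathrm Ez^{\nu_n}\le e^{\lambda(z-1)}\quad(z\ge1),\qquad\lambda=3+2\sup_n\sqrt{N/T}<\infty.\tag{C.5}$$
This is where the boundedness of $N/T$ is essential.

### Step 4: ordinary words carry little information

In this step, norms are taken under $\mathbb Q_{n,0}$ given $\mathcal Z$, and $C$ depends only on $\phi_0$. Each $u_t$ is $N(0,1)$, so every moment of $y_t$ is bounded independently of $K$.

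Take a block $B$ on which $e\equiv1$. Differentiation gives
$$\frac{F_B'(0)}{\kappa}=\sum_{t\in B}(u_ty_{t-1}-G_t)+\Big(1-\frac1{D_B}\Big)\sum_{t\in B}G_t-\frac\kappa{D_B}\sum_{s,t\in B}d_t\,y_{s-1}\frac{\partial G_t}{\partial u_s}.$$
With $b=\min B$, the first term equals
$$y_{b-1}\sum_{t\in B}\phi_0^{t-b}u_t+\sum_{s<t\text{ in }B}\phi_0^{t-1-s}\{u_su_t-g(u_s)g(u_t)\}.$$
Its first part has $L_2$-norm at most $C$. The summands of its second part are orthogonal under the Gaussian product law. Since $D_B\le3/2$ and $|x-g(x)|\le|x|^3/(6K^2)$, that part has norm at most $CK^{-3/2}$.

For the other two terms, use $D_B\ge1/2$, $|g(x)|\le|x|$ and $|g'|\le1$. The second term is bounded by $2\kappa(\sum_t|G_t|)^2$, whose norm is at most $C\kappa K^2$. The third has norm at most $C\kappa K$. As $\kappa\le K^{-3}$,
$$\|F_B'(0)\|_2\le C_0\kappa,\tag{C.6}$$
where $C_0$ depends only on $\phi_0$.

On any other block, $\|F_B'(0)\|_2\le C_K$. The expected number of such blocks is $o(NT)$, because $\Pr(e_t=0)\le2/L$. There are at most $3NT/K$ blocks in total. Hence
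$$J_n:=\frac1{(L-1)^2}\sum_B\mathrm E\{F_B'(0)^2\mid\mathcal Z\}\le\bar J+o_p(1),\qquad\bar J:=\frac{3C_0^2\kappa^2}{K},\tag{C.7}$$
and $J_n\le C_K$ surely.

### Step 5: the limit experiment

We continue to condition on $\mathcal Z$. For $|\delta|\le1/2$, the first three derivatives of $F_B$ are bounded by
$$C_K\Big\{1+\sum_{t\in B}(|u_t|+|y_{t-1}|)\Big\}^3,$$
which has bounded moments of every order. Since $F_B$ is a log conditional density, both $F_B'(0)$ and $F_B''(0)+F_B'(0)^2$ are martingale differences over the blocks.

The variables $F_B'(0)^2$ and $F_B''(0)$ are quadratic polynomials in $y_{b-1}$, with coefficients that depend only on $u_B$ and have bounded moments. The vectors $u_B$ are independent, and $y_{b-1}$ depends on earlier blocks through geometrically decaying weights. Covariances between blocks therefore decay geometrically. Consequently, the sums of these two variables over $B$ have variance $O(L^2)$, uniformly in $\mathcal Z$.

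Put $\Delta_n=(L-1)^{-1}\sum_BF_B'(0)$. The variance bounds and Taylor's theorem give
$$\frac{\sum_BF_B'(0)^2}{(L-1)^{2}}=J_n+o_p(1),\qquad\sum_B\{F_B(\delta)-F_B(0)\}=a\Delta_n-\frac{a^2J_n}2+o_p(1).$$

A martingale array is asymptotically normal if its largest increment tends to zero in $L_2$ and its sum of squared increments converges in probability to a constant (Hall and Heyde, 1980, Theorem 3.2). The first requirement holds here by the fourth-moment bound. The second holds along any sequence of values of $\mathcal Z$ for which $J_n$ converges. As $J_n$ is bounded, it follows that
$$\mathrm E(e^{\mathrm i\theta\Delta_n}\mid\mathcal Z)-e^{-\theta^2J_n/2}\to0\quad\text{uniformly in }\mathcal Z.$$

Let $S_n=\sqrt{NT}(\check\phi-\phi_0)$, which is tight under $\mathbb Q_{n,0}$ by assumption. Pass to a subsequence on which $(S_n,\Delta_n,J_n,\nu_n(\cdot))$ converges in law under $\mathbb Q_{n,0}$ to $(S,\Delta,J,\nu(\cdot))$. Then $J\le\bar J$, and $\Delta\sim N(0,J)$ given $J$ and $\nu(\cdot)$. For each $a$, the ratio (C.4) converges jointly with $S_n$ to
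$$\Lambda_a=\prod_{r\in\mathcal R}\{1+a\chi(r)\}^{\nu(r)}\exp(a\Delta-a^2J/2).$$

The product over $r$ in (C.4) has mean one. It is at most $4^{\nu_n}$, so it is uniformly integrable by (C.5). Hence $\mathrm E\Lambda_a=1$.

Le Cam's lemmas (van der Vaart, 1998, Lemma 6.4 and Theorem 6.6) now show that $S_n$ converges in law under $\mathbb Q_{n,a}$, with limiting characteristic function $\mathrm E(e^{\mathrm i\theta S}\Lambda_a)$. By uniform normality, this limit is $N(\kappa a,\omega(a))$ for some $\omega(a)\in[0,\bar s^2]$. Thus, for real $\theta$ and real $|a|\le1/20$,
$$\Psi_\theta(a):=e^{-\mathrm i\theta\kappa a}\,\mathrm E(e^{\mathrm i\theta S}\Lambda_a)=e^{-\theta^2\omega(a)/2}.\tag{C.8}$$

### Step 6: analytic continuation

The formula for $\Lambda_a$ defines an entire function of $a$. By Fatou's lemma, (C.5) also holds for the limiting counts. Conditioning on $J$ and $\nu(\cdot)$ then gives
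$$\mathrm E|\Lambda_a|\le\exp\{11\lambda|a|+\bar J(\operatorname{Im}a)^2/2\},\qquad a\in\mathbb C.\tag{C.9}$$
By Cauchy's formula, the supremum of $|\Lambda_a|$ over any disc is integrable. So each $\Psi_\theta$ is entire.

For every positive integer $m$, (C.8) and the identity theorem give $\Psi_1^{m^2}=\Psi_m$ on $\mathbb C$. Hence
$$|\Psi_1(a)|^{m^2}\le e^{m\kappa|a|}\,\mathrm E|\Lambda_a|.$$
Letting $m\to\infty$ yields $|\Psi_1|\le1$. By Liouville's theorem, $\Psi_1$ is constant. Therefore $\omega(a)$ equals a constant $\omega$, and $\Psi_\theta(a)=e^{-\theta^2\omega/2}$ for all complex $a$.

Take $a=-\mathrm iA$ with $A>0$. Then (C.9) gives
$$\theta\kappa A-\frac{\theta^2\omega}2\le11\lambda A+\frac{\bar JA^2}2.$$
The rare words enter only through the term $11\lambda A$, which is linear in $A$. Set $A=\theta\kappa/\bar J$, divide by $\theta^2$, and let $\theta\to\infty$. We obtain
$$\bar s^2\ge\omega\ge\frac{\kappa^2}{\bar J}=\frac K{3C_0^2}.$$
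This is (C.1). ∎
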